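# A Sharp Threshold for Causal Estimation in Sequential Ising Models

Claude

*Autonomous unpublished manuscript*

## Abstract

In the sequential Ising model of Paschalidis, Daskalakis and Shah, binary outcomes interact over a network with strength $\xi$, persist over time with strength $\eta$, and are confounded by a low-rank latent field. Their guarantee for learning the parameters from one trajectory covers all $|\xi|<1$, while their guarantee for causal effects needs $|\xi|+|\eta|<1$. We ask for which couplings learning the model is enough to answer causal questions. On networks with small edge weights, which include regular graphs of large constant degree, the boundary is the curve
$$|\xi|\,(1+\tanh|\eta|)=1.$$
Below it, counterfactual means are Lipschitz in the parameters, uniformly over the population size, the horizon, the intervention and the time-varying confounders. On it, they are asymptotically uniformly continuous. Above it, for positive couplings on expanders, no estimator of the global treatment effect is uniformly consistent, even when every parameter can be learned and the model can be simulated efficiently.

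## 1 Introduction

Model-based causal inference under interference has two stages. One fits a joint distribution to the observed outcomes, and then simulates the fitted model under an intervention that was never tried [1, 2, 3]. The second stage is trustworthy only if small errors from the first stage stay small as they travel through the network and through time.

Consider a population deciding each week whether to take a precaution against a disease. People imitate their neighbors and also keep their own habits. Either force may be too weak to sustain a trend, while the two together sustain one almost indefinitely. An unobserved shock in a single week could then decide the long-run outcome of a policy. Such a shock is a negligible part of the latent field, so an accurate fit may miss it.

Paschalidis, Daskalakis and Shah [1] introduced a model with these ingredients: interference $\xi$, persistence $\eta$, and low-rank confounding. Under Dobrushin's condition $|\xi|<1$, they learn it by maximum pseudo-likelihood estimation (MPLE) and simulate it by Gibbs sampling. To pass from parameters to causal effects, they assume $|\xi|+|\eta|<1$ for both the true and the fitted model. This leaves open whether a second condition is needed at all and, if so, what it is.

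**Contributions.** We show that a second condition is needed, and we identify it for networks with small edge weights.

- If $|\xi|(1+\tanh|\eta|)<1$, the plug-in estimator inherits the rate of MPLE, with no additive approximation error. The condition is imposed on the true parameter only. In particular, $|\xi|<1/2$ suffices for every fixed $\eta$.
- If $|\xi|(1+\tanh|\eta|)=1$, the plug-in estimator remains consistent as the edge weights tend to zero.
- If $\xi,\eta>0$ and $\xi(1+\tanh\eta)>1$, then on every sufficiently good expander, and for every observed treatment pattern, the global treatment effect has minimax error bounded away from zero. One confounded period is enough.

For arbitrary networks we obtain a smaller region. It still contains the triangle $|\xi|+|\eta|<1$ and the whole strip $|\xi|\le 0.14$.

### 1.1 Related Works

**Causal Inference under Outcome Interference.** The Markov random field approach goes back to Tchetgen Tchetgen, Fulcher and Shpitser [2]. In a static model, Bhattacharya and Sen [3] prove consistency of plug-in estimators at sufficiently high temperature. Li and Wager [4] study a time-homogeneous network Markov chain in which a unit's own influence and its neighbors' influence sum to less than one. The closest result is Theorem 2 of [1], whose condition has the same additive form. We use the parameter guarantee of [1], which builds on [5], as a black box.

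**Phase Transitions and Inertia.** Bistability in binary choice with social interactions is classical [6], and Ising chains with an inertial term appear in the study of probabilistic cellular automata [7]. If the field is constant in time, the chain of [1] is the alternating Gibbs sampler of a two-layer Ising model, and our curve is the mean-field critical curve of that model at zero field. Locating the candidate curve is therefore easy. The difficulty is to show that fields varying over units and time cannot create an earlier instability. Such fields leave no stationary measure, so equilibrium comparisons with zero field [8] and perturbation bounds for homogeneous samplers [9] do not apply.

**Techniques.** We use comparison and concentration under Dobrushin's condition [10, 11], and derive approximate mean-field equations as in [12]. Our expansion within a period is an interpolated form of the self-avoiding recursions of [13, 14]. The constant $1+\tanh|\eta|$ enters through the classical bound on the correlation of a $2\times2$ table by Yule's coefficient of colligation [15].

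## 2 Setup

**Model.** There are $N$ units and $T\ge2$ periods, with outcomes $x^{(t)}\in\{-1,1\}^N$, interventions $z^{(t)}\in\{-1,1\}^N$, and a known initial state $x^{(0)}$. As in [1], the outcomes form a Markov chain with
$$p_\theta(x^{(t)}\mid z^{(t)},x^{(t-1)})\propto\exp\Big(\sum_i\big(\alpha_i^{(t)}+\beta z_i^{(t)}+\eta x_i^{(t-1)}\big)x_i^{(t)}+\xi\sum_{i<j}\gamma_{ij}x_i^{(t)}x_j^{(t)}\Big).$$
The known matrix $\Gamma=[\gamma_{ij}]$ is symmetric, has zero diagonal, and has maximum absolute row sum $\|\Gamma\|_\infty=1$. Its entries may have either sign. The parameter $\theta=(A,\beta,\xi,\eta)$, with $A=[\alpha_i^{(t)}]$, lies in
$$\Theta=\{\theta:\ |\alpha_i^{(t)}|,|\beta|,|\eta|\le B,\ \ |\xi|\le1-\rho,\ \ \operatorname{rank}A\le k\},$$
where $B\ge1$ and $0<\rho<1$. Unless stated otherwise, $c,C>0$ denote constants depending only on $\rho$ and $B$. We write
$$\tau=\tanh|\eta|,\qquad \epsilon=\max_{i,j}|\gamma_{ij}|,\qquad \Lambda=\big\|\,[\,|\gamma_{ij}|\,]\,\big\|_2\le1 .$$
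The normalized adjacency matrix of a $d$-regular graph has $\epsilon=1/d$ and $\Lambda=1$.

**Causal Estimands.** For intervention patterns $z_0,z_1$, the generalized treatment effect is
$$\mathrm{GTE}_\theta(z_1,z_0)=\frac1{NT}\sum_{i,t}\big(\mathbb E_\theta[x_i^{(t)}\mid z_1]-\mathbb E_\theta[x_i^{(t)}\mid z_0]\big).$$
The global average treatment effect is $\mathrm{GATE}_\theta=\mathrm{GTE}_\theta(\mathbf 1,-\mathbf 1)$. Our upper bounds control the stronger loss
$$\mathcal D(\theta,\theta')=\max_z\frac1{NT}\sum_{i,t}\big(\mathbb E_\theta[x_i^{(t)}\mid z]-\mathbb E_{\theta'}[x_i^{(t)}\mid z]\big)^2 .$$
By Cauchy–Schwarz, $(\mathrm{GTE}_\theta-\mathrm{GTE}_{\theta'})^2\le4\mathcal D(\theta,\theta')$ for every pair of patterns.

**Conditions for Parameter Estimation.** Parameter error is measured by
$$\|\theta-\theta'\|_\star=\frac{\|A-A'\|_F^2}{NT}+(\beta-\beta')^2+(\xi-\xi')^2+(\eta-\eta')^2 .$$
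Let $\theta^*\in\Theta$ be the true parameter and $Z$ the $N\times T$ matrix of observed interventions.

**Assumption 1.** For an absolute constant $c_0$ and all $\theta\in\Theta$,
$$\|A-A^*+(\beta-\beta^*)Z\|_F^2\ge e^{-c_0B}\big(\|A-A^*\|_F^2+\|(\beta-\beta^*)Z\|_F^2\big).$$

Under this assumption, Theorem 1 of [1] states that for $\delta\in(0,1/2)$ the MPLE $\hat\theta\in\Theta$ satisfies, with probability at least $1-\delta$,
$$\|\hat\theta-\theta^*\|_\star\le C\,\frac{k(N+T)\log T+\log(1/\delta)}{T\|\Gamma\|_F^2}.\tag{1}$$

## 3 Main Results: Stability, Impossibility

**Origin of the Curve.** An isolated unit with persistence $\eta\ge0$ in a constant field $u$ has stationary mean
$$G(u)=\frac{\sinh 2u}{\cosh 2u+e^{-2\eta}},\qquad G'(0)=1+\tanh\eta .$$
Persistence thus at most doubles its long-run response. A sticky unit remembers a change for a long time, but it is also hard to change. An additive contraction argument combines the longest memory with the largest sensitivity, and so misses this trade-off. We show that the trade-off survives arbitrary time-varying fields and interaction with other units.

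**Below the Curve.**

**Theorem 1.** *There are $c,C>0$ with the following property. Let $\theta\in\Theta$ and $\kappa\in(0,1)$, and suppose that either*

*(a) $|\xi|(1+\tau)\le1-\kappa$ and $\epsilon\le c\kappa^9$, or*

*(b) $|\xi|\,\Lambda\,\min\{(1-\tau)^{-1},\,4e^{4|\xi|}\}\le1-\kappa$.*

*Then for every $\theta'\in\Theta$,*
$$\mathcal D(\theta,\theta')\le C\kappa^{-4}\|\theta-\theta'\|_\star .$$

The proof is in Appendix B and does not use the rank constraint. Part (a) covers all $d$-regular graphs with $d\ge C\kappa^{-9}$, whatever $N$ and $T$ are. Part (b) applies to every network. It holds for some $\kappa>0$ whenever $|\xi|+|\eta|<1$, and whenever $|\xi|\le0.14$. Combining Theorem 1 with (1) gives the following.

**Corollary 1.** *Suppose Assumption 1 holds and $\theta^*$ satisfies (a) or (b). With probability at least $1-\delta$, simultaneously for all $z_0,z_1$,*
$$\big(\mathrm{GTE}_{\hat\theta}(z_1,z_0)-\mathrm{GTE}_{\theta^*}(z_1,z_0)\big)^2\le C\kappa^{-4}\,\frac{k(N+T)\log T+\log(1/\delta)}{T\|\Gamma\|_F^2}.$$

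**On the Curve.** At the boundary a nonlinear contraction remains. The next result is proved in Appendix C.

**Theorem 2.** *For every $\delta>0$ there is $\epsilon_0=\epsilon_0(\delta,\rho,B)>0$ such that the following holds for all $\theta,\theta'\in\Theta$. If $|\xi|(1+\tau)\le1$, $\epsilon\le\epsilon_0$ and $\|\theta-\theta'\|_\star\le\epsilon_0$, then $\mathcal D(\theta,\theta')\le\delta$.*

**Above the Curve.** If $\xi,\eta>0$ and $\xi(1+\tanh\eta)>1$, the equation $m=G(\xi m)$ has a unique positive solution $m_*$.

**Theorem 3.** *Let $0<\xi<1$ and $\eta>0$ satisfy $\xi(1+\tanh\eta)>1$, and let $\delta>0$. There are $\beta\in(0,1)$ and $\sigma,c_1,n_1>0$, depending only on $\xi,\eta,\delta$, with the following property. Suppose that*
$$\|\Gamma-\mathbf 1\mathbf 1^\top/N\|_2\le\sigma,\qquad N\ge n_1,\qquad n_1\le T\le e^{c_1N}.$$
*For every observed pattern $z$, every $x^{(0)}$ and every estimator $\hat\psi$, there is a matrix $A$, supported on its first column and with entries bounded by $1+\eta$, such that $\theta=(A,\beta,\xi,\eta)$ satisfies*
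$$\mathbb P_\theta\big(|\hat\psi-\mathrm{GATE}_\theta|\ge m_*-\delta\big)\ge\tfrac12-\delta .$$

The estimator may know $\beta,\xi,\eta$ and all but one column of $A$. The proof, in Appendix D, constructs a model whose effect is close to $2m_*$ and a mixture of models, almost all of whose effects are close to $0$. The two have exactly the same observational law.

Random $d$-regular graphs satisfy the expansion hypothesis with high probability once $d$ is a large constant [16]. Hence Theorems 1 and 3 both apply at bounded degree. Letting the degree grow gives an exact dichotomy.

**Corollary 2.** *Fix $k\ge1$, $0\le\xi\le1-\rho$ and $0\le\eta\le B-1$, and let $T=N\to\infty$. Let $\Gamma$ be the normalized adjacency matrix of a $d_N$-regular graph, with $d_N=o(N/\log N)$ and $\|\Gamma-\mathbf 1\mathbf 1^\top/N\|_2\to0$. Suppose $\|Z\|_2^2\le NT/(8k)$. Then MPLE is uniformly consistent over $\Theta$ in $\|\cdot\|_\star$. GATE has a uniformly consistent estimator over the members of $\Theta$ with couplings $(\xi,\eta)$ if and only if*
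$$\xi(1+\tanh\eta)\le1 .$$

*Proof.* Since $A-A^*$ has rank at most $2k$,
$$|\langle A-A^*,Z\rangle|\le\sqrt{2k}\,\|A-A^*\|_F\|Z\|_2\le\tfrac12\|A-A^*\|_F\|Z\|_F .$$
So Assumption 1 holds with constant $1/2$ for every $\theta^*$. As $\|\Gamma\|_F^2=N/d_N$, the bound (1) tends to zero. Also $\epsilon\le\|\Gamma-\mathbf 1\mathbf 1^\top/N\|_2+1/N\to0$. Theorem 2 now gives sufficiency, and Theorem 3 gives necessity. ∎

The main synthetic experiment of [1] uses $(\xi,\eta)=(0.8,0.3)$, which lies outside their triangle. Theorem 1(b) covers these values on every network with $\Lambda\le0.88$. However, $\xi(1+\tanh\eta)\approx1.03$, so on good regular expanders the same values fall under Theorem 3, with $m_*\approx0.29$.

## 4 Limitations

The sharp upper bound needs small edge weights. We expect Theorem 1(a) to hold without this restriction, but for arbitrary networks we prove only part (b). The exponents $4$ and $9$ are not optimized. The lower bound is for positive couplings on expanders, and a particular network may remain stable beyond the curve. It concerns the observational setting of [1], in which the confounders may be related to the treatment pattern in any way.

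## 5 Conclusion

Learning a sequential Ising model and answering causal questions with it are possible in different ranges of the couplings. For $\eta>0$ and $1/(1+\tanh\eta)<\xi<1$, each period is at high temperature and the parameters can be learned, yet the population can remember a shock that the data do not reveal. Below that interval, on networks with small edge weights, no sequence of bounded confounders or interventions creates such a memory.

## Appendix A. Preliminaries

Fix an intervention pattern and put $h_i^{(t)}=\alpha_i^{(t)}+\beta z_i^{(t)}\in[-2B,2B]$. Let $J=\xi\Gamma$, with rows $J_i$ and entrywise absolute value $|J|$. Then $\||J|\|_2=|\xi|\Lambda\le1-\rho$. For $w\in\mathbb R^N$ define
$$H^w(x)=w\cdot x+\tfrac12x^\top Jx,\qquad \mu^w\propto e^{H^w},\qquad K_tf(y)=\mu^{h^{(t)}+\eta y}(f).$$
Thus $K_t$ is the transition operator of period $t$. Replacing $x^{(t)}$ by $(-1)^tx^{(t)}$ reverses the sign of $\eta$ and multiplies $h^{(t)}$ by $(-1)^t$. We may therefore assume $\eta\ge0$.

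For $f:\{-1,1\}^N\to\mathbb R$ let $\partial_if=\frac12(f|_{x_i=1}-f|_{x_i=-1})$, and let $\operatorname{Lip}(f)$ be the vector with entries $\|\partial_if\|_\infty$.

The Dobrushin matrix of $\mu^w$ is entrywise at most $|J|$. The comparison theorem [10] and Theorem 4.3 of [11] therefore give the following.

**Lemma 1 (Dobrushin Estimates).** *Let $w$ and $f$ be arbitrary.*

*(i) Let $\nu$ be an Ising model with field $w'$ and interaction $J'$, where $|w_i+J_ix-w_i'-J_i'x|\le b_i$ for all $i$ and $x$. Then*
$$|\mu^w(f)-\nu(f)|\le\operatorname{Lip}(f)^\top(I-|J|)^{-1}b\le\rho^{-1}\|\operatorname{Lip}(f)\|_2\|b\|_2 .$$

*(ii) Under $\mu^w$, the variable $f-\mu^w(f)$ is sub-Gaussian with variance proxy at most $C(\rho)\|\operatorname{Lip}(f)\|_2^2$.*

Next consider one unit. Let $Y$ be a sign with mean $p$, and let $X$ be a sign with $\mathbb E[X\mid Y]=\tanh(u+\eta Y)$. Define its new mean, its memory and its sensitivity by
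$$\Psi(p,u)=\mathbb EX=\frac{\sinh2u+p\sinh2\eta}{\cosh2u+\cosh2\eta},$$
$$\lambda(u)=\partial_p\Psi=\tfrac12\big(\tanh(u+\eta)-\tanh(u-\eta)\big)\in[0,\tau],$$
$$v(p,u)=\partial_u\Psi=\mathbb E\operatorname{sech}^2(u+\eta Y).$$

**Lemma 2 (Memory against Sensitivity).** *Let $\phi=\sqrt{1-p^2}$ and $\phi'=\sqrt{1-\Psi(p,u)^2}$. There is $r\in[0,\tau]$ such that*
$$\lambda(u)\,\phi=r\phi',\qquad v(p,u)\le(1+\tau)(1-r)\,\phi' .$$

*Proof.* Put $r=\lambda(u)\phi/\phi'$. If $|p|=1$ then $r=0$. Otherwise $r$ is the correlation of $Y$ and $X$. Let $P_{\pm\pm}$ be their joint probabilities, and put $U=\sqrt{P_{++}P_{--}}$ and $V=\sqrt{P_{+-}P_{-+}}$, so that $U/V=e^{2\eta}$. By Cauchy–Schwarz, the product of the two row sums is at least $(U+V)^2$, and so is the product of the two column sums. Hence
$$r\le\frac{U^2-V^2}{(U+V)^2}=\tanh\eta .$$
The law of total variance gives $\phi'^2=v+\lambda^2\phi^2$. Thus $v=(1+r)(1-r)\phi'^2\le(1+\tau)(1-r)\phi'$. ∎

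## Appendix B. Proof of Theorem 1

We measure how much the chain remembers over $L$ periods by
$$R_L=\sup\frac{\|\operatorname{Lip}(K_1\cdots K_Lf)\|_2}{\|\operatorname{Lip}(f)\|_2}.$$
The supremum is over nonconstant $f$ and all field sequences with entries in $[-2B,2B]$. Clearly $R_0=1$ and $R_{L+L'}\le R_LR_{L'}$. The main estimate is the following.

**Lemma 3 (Summable Memory).** *Under (a) or (b), $\sum_{L\ge0}R_L\le C\kappa^{-2}$.*

*Proof of Theorem 1.* Let $K_t'$ be the transition operators of $\theta'$. Put $e^{(t)}=\mathbb E_{\theta'}x^{(t)}-\mathbb E_\theta x^{(t)}$ and
$$b_i^{(t)}=|\alpha_i^{(t)}-\alpha_i'^{(t)}|+|\beta-\beta'|+|\xi-\xi'|+|\eta-\eta'| .$$
We have the telescoping identity
$$K_1'\cdots K_t'-K_1\cdots K_t=\sum_{t'=1}^tK_1'\cdots K_{t'-1}'\,(K_{t'}'-K_{t'})\,K_{t'+1}\cdots K_t .\tag{2}$$
Apply it to linear functions with unit coefficient vector, and bound each term by Lemma 1(i). This gives
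$$\|e^{(t)}\|_2\le\rho^{-1}\sum_{t'\le t}R_{t-t'}\|b^{(t')}\|_2 .$$
Since $\sum_t\|b^{(t)}\|_2^2\le4NT\|\theta-\theta'\|_\star$, Young's convolution inequality yields
$$\mathcal D(\theta,\theta')\le4\rho^{-2}\Big(\sum_LR_L\Big)^2\|\theta-\theta'\|_\star .$$
Lemma 3 completes the proof. ∎

If $\eta=0$ then $R_L=0$ for $L\ge1$, so assume $\eta>0$. We prove Lemma 3 in four parts. Section B.1 writes the influence of an initial outcome as an exact sum over routes through space and time. Section B.2 sums over the times at which a route moves. Section B.3 shows that the fields along a route are nearly deterministic, provided that $R_{L'}$ is controlled for $L'<L$. Section B.4 closes the induction on $L$.

### B.1 Expansion over Routes

For $S\subseteq[N]$ and $s\in[-1,1]^S$, define the law with $S$ *detached* by
$$\mu^w_{S,s}(x)=\prod_{j\in S}\frac{1+s_jx_j}2\cdot\frac{e^{H^w(s,\,x_{S^c})}}{\mathcal Z_S(s)},\qquad \mathcal Z_S(s)=\sum_{x_{S^c}}e^{H^w(s,\,x_{S^c})}.$$
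For $i\notin S$, conditioning this law on $x_i=\pm1$ gives $\mu^w_{S\cup\{i\},(s,\pm1)}$. The odds of $x_i=1$ are $\mathcal Z_{S\cup\{i\}}(s,1)/\mathcal Z_{S\cup\{i\}}(s,-1)$. Integrating the derivative of $\log\mathcal Z_{S\cup\{i\}}$ in $s_i$ shows that
$$\mu^w_{S,s}(x_i)=\tanh\big(w_i+\chi_i^w(S,s)\big),\qquad \chi_i^w(S,s)=\frac12\int_{-1}^1\mu^w_{S\cup\{i\},(s,s_i)}(J_ix)\,ds_i .\tag{3}$$
We call $\chi_i^w(S,s)$ a *cavity field* at $i$. Its absolute value is at most $|\xi|$.

A *detached chain* is specified by pairs $(S_t,s^{(t)})$. It starts at $X^{(0)}=y$ and draws $X^{(t)}$ from $\mu^{h^{(t)}+\eta X^{(t-1)}}_{S_t,s^{(t)}}$.

A *route* consists of a walk $\omega=(\omega_0,\dots,\omega_n)$ in $[N]$, with $n\ge0$, and jump times $1\le t_1\le\dots\le t_n\le L$. In period $t$ it starts at $o(t)=\omega_{\#\{\ell:\,t_\ell<t\}}$ and then enters, in order, the sites $\omega_\ell$ with $t_\ell=t$. We require the sites visited within a period, including $o(t)$, to be distinct, and we call their set $S_t$. Note that $\sum_t|S_t|=L+n$. Put $J_\omega=\prod_{\ell=1}^nJ_{\omega_{\ell-1}\omega_\ell}$.

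Given a route, draw each $s^{(t)}$ independently and uniformly from $[-1,1]^{S_t}$, and run the corresponding detached chain. Define
$$W=\prod_{t=1}^L\lambda\big(h^{(t)}_{o(t)}+\chi_t\big)\prod_{\ell=1}^n\operatorname{sech}^2\big(h^{(t_\ell)}_{\omega_\ell}+\eta X^{(t_\ell-1)}_{\omega_\ell}+\chi_\ell'\big)\in[0,1].$$
Here $\chi_t$ is the cavity field at $o(t)$ in period $t$ with nothing detached. Similarly, $\chi_\ell'$ is the cavity field at $\omega_\ell$ in period $t_\ell$, with the sites visited earlier in that period detached at their values in $s^{(t_\ell)}$. Cavity fields in period $t$ use $w=h^{(t)}+\eta X^{(t-1)}$.

**Lemma 4 (Route Expansion).** *For every $f$, $j$ and $y$,*
$$\partial_j(K_1\cdots K_Lf)(y)=\sum_{\text{routes with }\omega_0=j}J_\omega\,\mathbb E\big[W\,\partial_{\omega_n}f(X^{(L)})\big].$$

*Proof.* First take $L=1$ and $w=h^{(1)}+\eta y$. Neither $\mu^w_{\{j\},s_j}$ nor the cavity field at $j$ depends on $y_j$. Conditioning on $x_j$ and using (3) gives
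$$\partial_jK_1f(y)=\lambda(h_j^{(1)}+\chi_1)\cdot\frac12\int_{-1}^1\frac{\partial}{\partial s_j}\mu^w_{\{j\},s_j}(f)\,ds_j .$$
For any $S$ and $j\in S$, differentiating the two factors in the definition of $\mu^w_{S,s}$ gives
$$\frac\partial{\partial s_j}\mu^w_{S,s}(f)=\mu^w_{S,s}(\partial_jf)+\sum_{i\notin S}J_{ji}\operatorname{Cov}_{\mu^w_{S,s}}(f,x_i).$$
For $i\notin S$, conditioning on the sign $x_i$ gives
$$\operatorname{Cov}_{\mu^w_{S,s}}(f,x_i)=\operatorname{sech}^2\big(w_i+\chi_i^w(S,s)\big)\cdot\frac12\int_{-1}^1\frac\partial{\partial s_i}\mu^w_{S\cup\{i\},(s,s_i)}(f)\,ds_i .$$
Apply the last two identities alternately. The detached set grows each time, so the process terminates and yields the claim for $L=1$. For general $L$, apply this case to $K_2\cdots K_Lf$ and iterate. ∎

### B.2 Summing over Jump Times

Set $\vartheta=1+\kappa/8$ and define $\varsigma\in(\tau,1)$ by $1-\tau=\vartheta(1-\tau/\varsigma)$. Then
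$$1-\varsigma=\frac{(\vartheta-1)(1-\tau)}{\vartheta-1+\tau}\ge c\kappa,\qquad 1-r\le\vartheta(1-r/\varsigma)\quad\text{for }r\in[0,\tau].\tag{4}$$
The last inequality is linear in $r$ and holds at both endpoints.

**Lemma 5.** *Let $\lambda_\ell^t\in[0,\tau]$ for $0\le\ell\le n$ and $v_\ell^t\ge0$ for $1\le\ell\le n$. Suppose that for each $\ell\ge1$ there are a number $a_\ell$ and sequences $\phi_t\in[0,1]$ and $r_t\in[0,\tau]$ such that, for $1\le t\le L$,*
$$\lambda_\ell^t\,\phi_{t-1}\le r_t\phi_t,\qquad v_\ell^t\le a_\ell(1-r_t)\phi_t .$$
*Then*
$$\sum_{1\le t_1\le\dots\le t_n\le L}\ \prod_{t=1}^L\lambda^t_{\#\{\ell:\,t_\ell<t\}}\prod_{\ell=1}^nv_\ell^{t_\ell}\le\varsigma^L\prod_{\ell=1}^n(\vartheta a_\ell).$$

*Proof.* The left side equals $F_n(L)$, where $F_0(t)=\prod_{t'\le t}\lambda_0^{t'}\le\varsigma^t$ and, for $\ell\ge1$,
$$F_\ell(0)=0,\qquad F_\ell(t)=\lambda_\ell^tF_\ell(t-1)+v_\ell^tF_{\ell-1}(t).$$
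Suppose $F_{\ell-1}(t)\le M\varsigma^t$ for all $t$. We claim that $F_\ell(t)\le\vartheta a_\ell M\phi_t\varsigma^t$. Indeed, induction on $t$ and (4) give
$$F_\ell(t)\le a_\ell M\phi_t\varsigma^t\big(\vartheta r_t/\varsigma+1-r_t\big)\le\vartheta a_\ell M\phi_t\varsigma^t .$$
Since $\phi_t\le1$, the lemma follows by induction on $\ell$. ∎

*Proof of Lemma 3 under (b).* For a site and period with field $h$, let $\bar\lambda$ be the maximum of $\lambda(h+\chi)$ over $|\chi|\le|\xi|$. Let $\bar v$ be the maximum of $\operatorname{sech}^2(h+\chi\pm\eta)$ over the same range and both signs. Clearly $\bar v\le1\le(1-\bar\lambda)/(1-\tau)$. Moreover,
$$1-\lambda(u)=\tfrac12\sum_\pm\big(1-\tanh(\eta\pm u)\big).$$
It follows that $\operatorname{sech}^2(u\pm\eta)\le4(1-\lambda(u))$ and that $\log(1-\lambda)$ is $2$-Lipschitz. Hence $\bar v\le4e^{4|\xi|}(1-\bar\lambda)$ as well.

Bound every factor of $W$ by its maximum. Apply Lemma 5 with $\phi_t=1$, $r_t=\bar\lambda$, and $a_\ell$ equal to the minimum in (b). Lemma 4 then gives
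$$R_L\le\varsigma^L\sum_{n\ge0}\big(\vartheta(1-\kappa)\big)^n\le2\kappa^{-1}\varsigma^L .$$
Summing over $L$ and using (4) proves the claim. ∎

### B.3 Freezing the Fields along a Route

Fix $L$, the fields, and the initial state $y$. Using the original chain, define
$$g_i^{(t)}=\mathbb E[J_ix^{(t)}\mid x^{(0)}=y],\qquad u_i^{(t)}=h_i^{(t)}+g_i^{(t)},\qquad V_L=\epsilon\sum_{L'<L}R_{L'}^2 .$$

**Lemma 6 (Concentration of Cavity Fields).** *For $t\le L$, the original chain satisfies*
$$\mathbb E\exp\big(c\,(J_ix^{(t)}-g_i^{(t)})^2/V_L\big)\le2 .\tag{5}$$
*Consider also a detached chain run from $y$ up to period $t-1$, a fixed pair $(S,s)$, and a site $i\notin S$. Put $q=1+|S|+\sum_{t'<t}|S_{t'}|$. For every $\Delta>0$,*
$$\mathbb P\big(|\chi_i^{h^{(t)}+\eta X^{(t-1)}}(S,s)-g_i^{(t)}|>\Delta\big)\le\exp(Cq-c\Delta^2/V_L).$$

*Proof.* The function $f(x)=J_ix$ has $\|\operatorname{Lip}(f)\|_2^2\le\epsilon$. The increment of its Doob martingale in period $t'$ is the conditionally centered value of $(K_{t'+1}\cdots K_tf)(x^{(t')})$. By Lemma 1(ii), this increment is conditionally sub-Gaussian with variance proxy $C\epsilon R_{t-t'}^2$. These proxies add, which proves (5).

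Next, suppose $\|w\|_\infty\le3B$. Replacing $s$ by $x_S$ changes the interaction energy between $S$ and $S^c$ by at most $2|S|$. Also, every single-site conditional probability under $\mu^w$ is at least $e^{-C}$. Therefore
$$\mu^w_{S,s}(x)\le e^{4|S|}\mu^w(x_{S^c}\mid x_S)\le e^{C|S|}\mu^w(x).$$
So a chain with $q$ detachments in total has density at most $e^{Cq}$ relative to the original chain.

By (3), the cavity field is an average of conditional expectations of $J_iX^{(t)}$ in such chains. Jensen's inequality and (5) give $\mathbb E\exp(c(\chi-g_i^{(t)})^2/V_L)\le2e^{Cq}$. Markov's inequality finishes the proof. ∎

Let $\bar X_i$, for $i\in[N]$, be independent two-state Markov chains with
$$\bar X_i^{(0)}=y_i,\qquad \mathbb E[\bar X_i^{(t)}\mid\bar X_i^{(t-1)}]=\tanh\big(u_i^{(t)}+\eta\bar X_i^{(t-1)}\big).$$
Write $p_i^{(t)}=\mathbb E\bar X_i^{(t)}$. These chains do not depend on any route, which will let us apply Lemma 5.

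Call step $\ell\ge1$ of a walk *fresh* if $\omega_\ell\notin\{\omega_0,\dots,\omega_{\ell-1}\}$. Define the frozen weight
$$\overline W=\prod_{t=1}^L\lambda\big(u_{o(t)}^{(t)}\big)\prod_{\ell\text{ fresh}}v\big(p_{\omega_\ell}^{(t_\ell-1)},u_{\omega_\ell}^{(t_\ell)}\big).$$

**Lemma 7.** *For every route with $n$ steps and every $\Delta>0$,*
$$\mathbb EW\le e^{4L(n+1)\Delta}\,\overline W+\exp\big(C(L+n)-c\Delta^2/V_L\big).$$

*Proof.* Condition on all the $s^{(t)}$. Call $X_{\omega_\ell}^{(t)}$ *tracked* if $\ell$ is fresh and $1\le t<t_\ell$. There are at most $nL$ tracked spins, and none of them is detached.

Reveal the chain period by period. In each period, reveal the tracked spins one at a time and then all the others. Given everything revealed before it, a tracked spin $X_i^{(t)}$ has mean
$$\tanh\big(h_i^{(t)}+\eta X_i^{(t-1)}+\chi\big).$$
Here $\chi$ is the cavity field obtained by detaching $S_t$ together with the tracked sites already revealed in this period, the latter at their revealed signs. Note that $X_i^{(t-1)}$ is either tracked or equal to $y_i$.

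Let $\mathcal E$ be the event that each of these cavity fields, and each cavity field appearing in $W$, is within $\Delta$ of the corresponding $g_i^{(t)}$. There are at most $L+n+nL$ fields. Each has at most $2^n$ possible patterns of revealed signs, and Lemma 6 applies to each pattern with $q\le L+2n+1$. A union bound gives
$$\mathbb P(\mathcal E^c)\le\exp\big(C(L+n)-c\Delta^2/V_L\big).$$

The functions $\log\lambda$, $\log\operatorname{sech}^2$ and $\log(1\pm\tanh)$ are $2$-Lipschitz. Bounding the factors of the non-fresh steps by $1$, we obtain on $\mathcal E$
$$W\le e^{2(L+n)\Delta}\prod_t\lambda\big(u_{o(t)}^{(t)}\big)\prod_{\ell\text{ fresh}}\operatorname{sech}^2\big(u_{\omega_\ell}^{(t_\ell)}+\eta X_{\omega_\ell}^{(t_\ell-1)}\big).$$
The cavity field of a tracked spin is known before that spin is revealed. By successive conditioning, the probability that $\mathcal E$ holds and the tracked spins take prescribed values is therefore at most $e^{2nL\Delta}$ times the probability of those values under $\bar X$.

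Fresh steps enter distinct sites, so the expectation of the last product under $\bar X$ factorizes. Thus
$$\mathbb E[W\mathbf 1_{\mathcal E}]\le e^{2(L+n+nL)\Delta}\,\overline W.$$
The lemma follows from $L+n+nL\le2L(n+1)$ and $W\le1$. ∎

### B.4 Closing the Induction

*Proof of Lemma 3 under (a).* Let $L_0$ be the least integer with $4\kappa^{-1}\varsigma^{L_0}\le1/4$. By (4), $1\le L_0\le C\kappa^{-1}\log(2/\kappa)$. We show by induction that
$$R_L\le4\kappa^{-1}\varsigma^L+\tfrac14\qquad(0\le L\le L_0).\tag{6}$$
The case $L=0$ is clear. If (6) holds for all smaller lags, then $V_L\le25\epsilon L_0/\kappa^2$.

Put $\Delta=\kappa/(16L_0)$ and $n_0=\lceil C_1L_0\rceil$, where $C_1$ is chosen in Step 1. Lemma 4 gives
$$|\partial_j(K_1\cdots K_Lf)(y)|\le\sum_{\text{routes with }\omega_0=j}|J_\omega|\;\mathbb EW\;\operatorname{Lip}(f)_{\omega_n}.$$
We split the right side into three parts. Each will be bounded by the $j$th entry of a nonnegative matrix applied to $\operatorname{Lip}(f)$, where the matrix does not depend on $y$.

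*Step 1: Long routes.* For $n>n_0$ use $W\le1$. A walk has at most $\binom{n+L-1}{n}$ choices of jump times. The resulting matrix has operator norm at most
$$\sum_{n>n_0}\binom{n+L-1}{n}(1-\rho)^n\le(1+\rho)^{-n_0}\sum_{n\ge0}\binom{n+L-1}{n}(1-\rho^2)^n=(1+\rho)^{-n_0}\rho^{-2L}.$$
This is at most $1/8$ if $C_1$ is large enough in terms of $\rho$.

*Step 2: Atypical fields.* For $n\le n_0$ apply Lemma 7. Its second term contributes a matrix of norm at most
$$\rho^{-L}\exp\big(C(L+n_0)-c\Delta^2/V_L\big)\le\exp\Big(CL_0-\frac{c\kappa^4}{\epsilon L_0^3}\Big).$$
This is at most $1/8$ when $\epsilon$ is at most a small constant times $\kappa^4/L_0^4$. Since $\kappa\log^4(2/\kappa)$ is bounded, that follows from (a) if its constant $c$ is small enough.

*Step 3: Frozen weights.* Fix a walk and sum $\overline W$ over its jump times using Lemma 5. For a fresh step, Lemma 2 verifies the hypothesis with
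$$a_\ell=1+\tau,\qquad \phi_t=\sqrt{1-(p_{\omega_\ell}^{(t)})^2}.$$
For a non-fresh step we have $v_\ell^t=1$, and we take $a_\ell=(1-\tau)^{-1}$, $\phi_t=1$ and $r_t=\tau$. The frozen weights of walks of length $n$ therefore contribute at most $\varsigma^LQ_n$, where
$$Q_n(j,i)=\vartheta^n\sum_{\omega:\ \omega_0=j,\ \omega_n=i}|J_\omega|\,(1+\tau)^{n_f(\omega)}(1-\tau)^{-(n-n_f(\omega))}$$
and $n_f(\omega)$ is the number of fresh steps.

The number $n_f(\omega)+1$ is the number of distinct sites of $\omega$, which is unchanged by reversing the walk. Hence $Q_n$ is symmetric, and its operator norm is at most its largest row sum. At any step, the fresh moves have total $|J|$-weight at most $|\xi|$, and the other moves have total weight at most $n\epsilon$. For $n\le n_0$, condition (a) thus gives
$$\|Q_n\|_2\le\Big(\vartheta(1+\tau)|\xi|+\frac{\vartheta n_0\epsilon}{1-\tau}\Big)^n\le\Big(1-\frac{7\kappa}8+\frac\kappa8\Big)^n\le e^{-3\kappa n/4}.$$
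The prefactor in Lemma 7 is at most $e^{\kappa(n+1)/4}$. So this part has norm at most
$$e^{1/4}\varsigma^L\sum_{n\ge0}e^{-\kappa n/2}\le4\kappa^{-1}\varsigma^L .$$

*Step 4: Summation.* The three parts add up to (6). In particular $R_{L_0}\le1/2$. Submultiplicativity and (4) now give
$$\sum_{L\ge0}R_L\le2\sum_{L<L_0}R_L\le\frac{8}{\kappa(1-\varsigma)}+\frac{L_0}2\le C\kappa^{-2}.\qquad∎$$

## Appendix C. Proof of Theorem 2

We show that over a long but fixed window the means nearly forget the initial state. Fix $\zeta>0$, put $\iota=(1-\tanh B)\zeta^3/96$, and fix an integer $L>\pi/\iota$. Lemma 4 with $W\le1$ gives $R_1\le\rho^{-1}$, so $R_{L'}\le\rho^{-L'}$ for every $L'$.

*Step 1: An approximate recursion.* Let $m^{(t)}=\mathbb E[x^{(t)}\mid x^{(0)}=y]$. Then $m_i^{(t)}=\mathbb E\tanh(h_i^{(t)}+\eta x_i^{(t-1)}+J_ix^{(t)})$. By (5), for $t\le L$,
$$\big|m_i^{(t)}-\Psi\big(m_i^{(t-1)},\,h_i^{(t)}+J_im^{(t)}\big)\big|\le C(\rho,B,L)\sqrt\epsilon .$$
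The arcsine is uniformly continuous on $[-1,1]$. If $\epsilon_0$ is small, the arcsines of these two quantities therefore differ by at most $\iota/2$.

*Step 2: Contraction of angles.* Define $F(\varphi,u)=\arcsin\Psi(\sin\varphi,u)$ for $|\varphi|\le\pi/2$. Lemma 2 says that at each point, for some $r\in[0,\tau]$,
$$\partial_\varphi F=r,\qquad 0\le\partial_uF\le(1+\tau)(1-r).$$
Let $\tilde m^{(t)}$ be the means from a second initial state, and put
$$D_t=\max_i|\arcsin m_i^{(t)}-\arcsin\tilde m_i^{(t)}|\le\pi .$$
Then $\|m^{(t)}-\tilde m^{(t)}\|_\infty\le2\sin(D_t/2)\le D_t-D_t^3/48$. Apply the mean value theorem at a site attaining $D_t$, and use $|\xi|(1+\tau)\le1$. For some $r\in[0,\tau]$ we obtain
$$D_t\le rD_{t-1}+(1-r)\big(D_t-D_t^3/48\big)+\iota .$$
If $D_t\ge\zeta$, this gives $r(D_{t-1}-D_t)\ge\iota$, and hence $D_{t-1}\ge D_t+\iota$. Thus $D_L\ge\zeta$ would force $D_0>\pi$. We conclude that $\|m^{(L)}-\tilde m^{(L)}\|_\infty<\zeta$ for all initial states and all fields.

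*Step 3: Perturbation.* For $t>L$, the terms of (2) with $t'\le t-L$ sum to
$$(K_1'\cdots K_{t-L}'-K_1\cdots K_{t-L})\,K_{t-L+1}\cdots K_t .$$
By Step 2, they contribute at most $\zeta$ to each coordinate of $e^{(t)}$. Bound the remaining terms as in the proof of Theorem 1. This gives
$$\mathcal D(\theta,\theta')^{1/2}\le\zeta+2L\rho^{-L}\|\theta-\theta'\|_\star^{1/2}.$$
Take $\zeta=\sqrt\delta/2$ and then $\epsilon_0$ small enough. ∎

## Appendix D. Proof of Theorem 3

On an expander, the population average $\bar x=\frac1N\sum_ix_i$ approximately follows a one-dimensional recursion. Above the curve, this recursion has two stable states separated by a tipping point. We hide heterogeneity in the first period that leaves the data unchanged but moves the counterfactual across the tipping point.

In this appendix, constants in $O(\cdot)$ depend only on $\xi$. We choose $\beta$ first, then an auxiliary constant $\zeta$, then $\sigma$, and finally $c_1$ and $n_1$.

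Negating $x,x^{(0)},z$ and $A$ preserves both the model and GATE. We may therefore assume that $S=\{i:z_i^{(1)}=-1\}$ has at least $N/2$ elements.

*Step 1: The equation for the average.* For $U\subseteq[N]$, the function $\sum_{i\in U}(x_i-\tanh(w_i+J_ix))$ has mean zero under $\mu^w$, and the entries of its $\operatorname{Lip}$ vector are at most $2$. Expansion gives $\frac1N\sum_i|\Gamma_ix-\bar x|\le\sigma$ for every $x$. By Lemma 1(ii), with probability at least $1-2e^{-c(\xi)\sigma^2N}$,
$$\Big|\frac1N\sum_{i\in U}\big(x_i-\tanh(w_i+\xi\bar x)\big)\Big|\le2\sigma .\tag{7}$$
The function $m\mapsto m-\frac1N\sum_i\tanh(w_i+\xi m)$ has slope in $[1-\xi,1]$. Its unique zero $\mathfrak m(w)$ is increasing in $w$. With $U=[N]$, (7) gives
$$\bar x=\mathfrak m(w)+O(\sigma).\tag{8}$$

Suppose $A$ vanishes after the first period. Let $\Phi(p)$ be the solution $m$ of $m=\Psi(p,\beta+\xi m)$. Under the intervention $\mathbf 1$, equation (8) and a union bound show that
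$$\bar x^{(t)}=\Phi(\bar x^{(t-1)})+O(\sigma)\qquad(2\le t\le T)\tag{9}$$
with probability at least $1-2Te^{-c(\xi)\sigma^2N}$. Under the intervention $-\mathbf 1$, the sequence $-\bar x^{(t)}$ satisfies the same recursion.

*Step 2: Two stable states.* The map $\Phi$ is continuous and increasing. Since
$$\Psi(p,u)-p=(1-\lambda(u))(G(u)-p),$$
the sign of $\Phi(p)-p$ is the sign of $G(\beta+\xi p)-p$.

The function $G$ is odd and satisfies $|G|<1$. It is strictly concave on $[0,\infty)$, because
$$G'(u)=\frac{2(1+e^{-2\eta}\cosh2u)}{(\cosh2u+e^{-2\eta})^2}$$
decreases in $\cosh2u$. As $\xi G'(0)>1$, the function $G(\xi p)-p$ has exactly three zeros, namely $0$ and $\pm m_*$, and all are simple. For small $\beta>0$, it follows that $\Phi$ has exactly three fixed points $m_-<m_0<0<m_+$. The signs of $\Phi(p)-p$ on the four resulting intervals are $+,-,+,-$. As $\beta\to0$, we have $m_\pm\to\pm m_*$ and $m_0\to0$.

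Fix $\beta\in(0,1)$ so small that $|m_\pm\mp m_*|\le\delta/8$ and
$$|\operatorname{artanh}p-\xi p-\beta|\le\tfrac12\qquad\text{for all }p\in[m_0,0].$$

We use the following consequence. Given $\zeta>0$, there is $t_0$ such that, for all sufficiently small $\sigma$, every sequence in $[-1,1]$ obeying (9) has these properties:

- If it starts at or above $m_0+\zeta$, it is within $\delta/8$ of $m_+$ for all $t\ge t_0$.
- If it starts at or below $m_0-\zeta$, it is within $\delta/8$ of $m_-$ for all $t\ge t_0$.

Indeed, outside small intervals around the fixed points, the drift $|\Phi(p)-p|$ is bounded below and dominates the error in (9). Monotonicity of $\Phi$ prevents the sequence from jumping over, or leaving, the interval around $m_\pm$.

*Step 3: Heterogeneity lowers the response.* For $w\in\mathbb R$, let $\mathsf s$ be a sign with mean $\tanh(\frac12)\tanh w$. The addition formula for $\tanh$ gives
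$$\mathbb E\tanh(w+\mathsf s/2)=\tanh w .$$
For $b>0$, the map $y\mapsto(y+\tanh b)/(1+y\tanh b)$ is strictly concave on $[-1,1]$. By Jensen's inequality and compactness, we can fix $\zeta>0$ such that $m_0+3\zeta\le0$ and
$$\mathbb E\tanh(w+b+\mathsf s/2)\le\tanh(w+b)-8\zeta\qquad(|w|\le3,\ \ 2\beta\le b\le4).\tag{10}$$

*Step 4: An indistinguishable mixture.* Put $p^\circ=m_0+2\zeta$ and $u=\operatorname{artanh}p^\circ-\xi p^\circ-\beta$, so that $|u|\le1/2$. Define $\theta_0$, and $\theta_s$ for $s\in\{-1,1\}^S$, by their first columns:
$$\theta_0:\ \ \alpha_i^{(1)}=u-\eta x_i^{(0)},\qquad\qquad \theta_s:\ \ \alpha_i^{(1)}=u-\eta x_i^{(0)}+\tfrac12s_i\mathbf 1_{i\in S}.$$
All other columns vanish, and all entries are bounded by $1+\eta$.

Draw $x^{(1)}$ from $\theta_0$ under the observed pattern. Given $x^{(1)}$, draw the signs $s_i$ independently with probabilities
$$\frac{e^{s_ix_i^{(1)}/2}}{2\cosh(1/2)}.$$
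Let $\Pi$ be the marginal law of $s$. The denominator does not depend on $x^{(1)}$. By Bayes' rule, the law of $x^{(1)}$ given $s$ is therefore exactly its law under $\theta_s$. Later transitions are the same in all these models. Hence, under the observed pattern, the laws of the whole trajectory satisfy
$$\sum_s\Pi(s)\,\mathbb P_{\theta_s}=\mathbb P_{\theta_0}.\tag{11}$$

Let $p^{\rm obs}=\mathfrak m(u\mathbf 1+\beta z^{(1)})$ and $w=u-\beta+\xi p^{\rm obs}$. By (7) with $U=S$, by (8), and by Hoeffding's inequality,
$$\frac1N\sum_{i\in S}s_i=\frac{|S|}N\tanh(\tfrac12)\tanh w+O(\sigma)\tag{12}$$
with $\Pi$-probability at least $1-\delta$ when $N$ is large. Call such $s$ *typical*.

*Step 5: Different counterfactuals.* Consider the intervention $\mathbf 1$. Under $\theta_0$, the first-period root is $\mathfrak m((u+\beta)\mathbf 1)=p^\circ=m_0+2\zeta$. Monotonicity gives $p^{\rm obs}\le p^\circ$. Thus
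$$b=2\beta+\xi(p^\circ-p^{\rm obs})\in[2\beta,4],\qquad |w|\le3,\qquad \tanh(w+b)=p^\circ .$$
For typical $s$, equations (10) and (12), together with $|S|\ge N/2$, give
$$\frac1N\sum_i\tanh\big(u+\beta+\tfrac12s_i\mathbf 1_{i\in S}+\xi p^\circ\big)\le p^\circ-4\zeta+O(\sigma).$$
The slope in Step 1 is at most one. So the first-period root under $\theta_s$ is at most $m_0-2\zeta+O(\sigma)$.

Take $\sigma$ small. By (8) and Step 2, with high probability the average outcome under $\mathbf 1$ settles near $m_+$ in model $\theta_0$, and near $m_-$ in every typical model $\theta_s$.

Under the intervention $-\mathbf 1$, the first-period fields are smaller. In $\theta_0$ and in every typical $\theta_s$, we therefore have $\bar x^{(1)}\le m_0+3\zeta\le0$ with high probability. Then $-\bar x^{(1)}\ge m_0+\zeta$, so the average settles near $-m_+$.

Choose $c_1$ small and $n_1$ large, so that the first $t_0$ periods and the exceptional events change each expected time average by at most $\delta/4$. We obtain
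$$\mathrm{GATE}_{\theta_0}\ge2m_*-\delta,\qquad \mathrm{GATE}_{\theta_s}\le\delta\quad\text{for typical }s .$$

*Step 6: The testing argument.* If $\mathbb P_{\theta_0}(\hat\psi\le m_*)\ge1/2$, the theorem holds with $\theta_0$. Otherwise (11) gives $\sum_s\Pi(s)\,\mathbb P_{\theta_s}(\hat\psi>m_*)>1/2$. Some typical $s$ then has $\mathbb P_{\theta_s}(\hat\psi>m_*)\ge1/2-\delta$, and the theorem holds with $\theta_s$. ∎
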